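# On Selecting Stable Predictors in Time Series Without Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability selection averages a base procedure over random subsamples of $m$ out of $T$ observations. For independent data, Hoeffding showed that such an average concentrates like the mean of $T/m$ independent runs. We determine what happens for $\beta$-mixing time series, for every $m$ and every base procedure, with no blocks and no stationarity. Under geometric mixing we prove a Bernstein inequality whose two logarithmic losses are both necessary. Under algebraic mixing of order $r$, the worst-case error probability is of order $m^{r+1}/T^r$. The main tool is a coupling that places many random subsamples at prescribed distances from one another without changing their individual laws. The results apply to all bounded U-statistics of arbitrary order.

## 1 Introduction

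Stability selection runs a method such as the lasso on random subsamples and keeps the predictors that are chosen often. Its error bounds hold for any base method (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). They rest on the independence of disjoint subsamples, which fails for time series.

Bijral (2019) responded by changing the algorithm. He cuts the series into blocks, discards every second block and subsamples the others. The block length must be matched to a mixing rate that the user seldom knows. His paper asks about nonstationary series, and it leaves a more basic question open: what does dependence do to ordinary subsampling?

The question reaches beyond selection. A selection frequency is a U-statistic of order $m$, as are subagged estimators and subsampled random forests. In these applications $m$ grows with $T$ and the kernel has no smoothness.

### 1.1 Contribution

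We answer this question under both mixing assumptions of Bijral (2019).

- We extend Hoeffding's representation of a U-statistic from disjoint subsamples to subsamples that are far apart in time (Theorem 1).
- Under geometric $\beta$-mixing, the average $\Pi$ of any $[0,1]$-valued kernel of variance $\sigma^2$ satisfies
$$\mathbb P(|\Pi-\mathbb E\Pi|\ge x)\le 2\exp\Big(-c\,\frac Tm\cdot\frac{x^2}{\sigma^2\log(2m/\sigma^2)+x\log T}\Big),$$
where $c$ depends only on the mixing rate (Theorem 2).
- We give the corresponding bound for algebraic mixing (Theorem 3). For geometrically ergodic Markov chains we obtain a fully subgaussian bound with effective sample size $T/(m\log 2m)$ (Theorem 4).
- We prove matching lower bounds (Theorem 5). Ordinary subsampling concentrates for every base procedure exactly when $m=o(T/\log T)$ under geometric mixing, and exactly when $m=o(T^{r/(r+1)})$ under algebraic mixing.

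### 1.2 Related Work

The independent case is in Section 5 of Hoeffding (1963). Finner (1992) and Gavinsky et al. (2015) treat general overlapping families of subsets of independent variables.

For dependent data, the published tail bounds for U-statistics that we know concern a fixed order. They include Han (2018), Shen et al. (2020) for smooth kernels, Duchemin et al. (2023) for order two under uniform ergodicity, and Giraudo (2026). For growing order one can use bounded differences. On geometrically ergodic chains, the inequality of Dedecker and Gouëzel (2015) gives effective sample size $T/m^2$, which says nothing once $m\ge\sqrt T$. Bijral (2019) and Politis (2021) avoid the difficulty by using contiguous blocks.

Our proofs borrow several ideas. The blocking lemma is classical (see Yu, 1994). Merlevède et al. (2009) bounded exponential moments of mixing sums, the case $m=1$, by recursion on a Cantor set. Domination through conditional probabilities is in the spirit of Liggett et al. (1997), and our partition function estimate is a standard one for polymer models (Kotecký and Preiss, 1986). Theorem 4 combines Finner's argument with the return-time filtration of Dedecker and Gouëzel. The main new ingredient is the coupling in Theorem 1.

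## 2 Preliminaries

Let $Z_1,\dots,Z_T$, with $T\ge2$, take values in a standard Borel space. In a VAR-X model, $Z_t$ stacks the response and the $p$ lagged predictors. Write $[T]=\{1,\dots,T\}$ and $Z_S=(Z_t)_{t\in S}$. Total variation distance is the supremum over events, and
$$\beta(g)=\max_t\ \mathrm{TV}\big(\mathcal L(Z_{\le t},Z_{\ge t+g}),\ \mathcal L(Z_{\le t})\otimes\mathcal L(Z_{\ge t+g})\big).$$

Let $S$ be a uniformly random $m$-subset of $[T]$, independent of the data, and let $\mathbb E_S$ denote the average over $S$. A *kernel* is a family of measurable functions $f_S=f_S(Z_S)\in[0,1]$, which may depend on $S$ in any way. Put
$$\Pi=\mathbb E_S f_S,\qquad \sigma^2=\mathbb E_S\operatorname{Var}(f_S).$$
A *Bernoulli$(\varepsilon)$ set* contains each $t\in[T]$ independently with probability $\varepsilon$. The constants $c,C>0$ are absolute unless stated otherwise.

## 3 Stable Selection Without Blocks

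Hoeffding wrote $\Pi$ as a mixture of averages over disjoint subsamples. For a time series, disjointness is not enough. Two disjoint random $m$-sets have about $m^2/T$ pairs of adjacent points, up to a constant factor. These points cannot be discarded, since an arbitrary kernel may react to any one of them. We therefore couple the subsamples so that no close pairs occur at all. The coupling is used only in the analysis.

### 3.1 Definitions

**Definition 1 (Stable set).** Given a base procedure, let $f_S^k$ be the conditional probability that it selects predictor $k$ from $Z_S$. Let $\Pi(k)=\mathbb E_Sf_S^k$ and $\hat S=\{k:\Pi(k)\ge\phi\}$. Following Shah and Samworth (2013), the predictors of low and high selection probability are
$$L_\theta=\{k:\mathbb E\Pi(k)\le\theta\},\qquad H_\theta=\{k:\mathbb E\Pi(k)>\theta\}.$$

**Definition 2 (Separated family).** For distinct words $\omega,\omega'\in\{0,1\}^H$, let $h(\omega,\omega')=\max\{h:\omega_h\ne\omega_h'\}$. Given positive integers $g_1,\dots,g_H$, a family of sets $(S_\omega)$ is *separated* if
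$$|t-t'|\ge g_{h(\omega,\omega')}\quad\text{for all }t\in S_\omega,\ t'\in S_{\omega'},\ \omega\neq\omega'.$$
Its *size* is $d=2^H$ and its *width* is $G=\sum_{h=1}^H2^{H-h}g_h$.

The width is the length of a Cantor set of $d$ points with these gaps.

### 3.2 Assumptions

Each upper bound uses one of the following.

1. **Assumption 1.** $\beta(g)\le2e^{-g/\tau}$ for all $g\geq1$, with $\tau\ge1$.
2. **Assumption 2.** $\beta(g)\le c_\beta g^{-r}$ for all $g\geq1$, with $r>0$ and $c_\beta\ge1$.
3. **Assumption 3.** $(Z_t)$ is a stationary, irreducible, aperiodic, geometrically ergodic Markov chain.

Assumptions 1 and 2 do not require stationarity.

## 4 Ordinary Subsampling - Analysis

**Theorem 1.** *Let $c_0=1/20000$ and suppose $\varepsilon G\le c_0$. For every $T$ there is a random separated family $(S_\omega)$ in which each $S_\omega$ is a Bernoulli$(\varepsilon)$ subset of $[T]$.*

Translates of an arithmetic progression of step $1/\varepsilon$ can be separated in this way when $G$ is of order $1/\varepsilon$. Theorem 1 says that completely random sets can be packed as tightly, up to a constant that does not depend on $T$ or $H$.

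**Theorem 2.** *Under Assumption 1, for every $1\le m\le T$, every kernel and every $x>0$,*
$$\operatorname{Var}\Pi\le C\,\frac{m\tau}{T}\,\sigma^2\log\frac{2m}{\sigma^2},\tag{1}$$
$$\mathbb P(|\Pi-\mathbb E\Pi|\ge x)\le2\exp\Big(-\frac{cT}{m\tau}\cdot\frac{x^2}{\sigma^2\log(2m/\sigma^2)+x\log T}\Big).\tag{2}$$
*If moreover $\mathbb E\Pi\le\theta$ and $0<e\theta<\phi\le1$, then*
$$\mathbb P(\Pi\ge\phi)\le\Big(\frac{e\theta}{\phi}\Big)^{\phi N_\theta},\qquad N_\theta=\frac{cT}{m\tau\,[\log 2m+\log(1/\theta)\log(2T/m)]}.\tag{3}$$

**Theorem 3.** *Under Assumption 2, for every $m$, every kernel and every $x>0$,*
$$\mathbb P(|\Pi-\mathbb E\Pi|\ge x)\le C(r,x)\,c_\beta\,\frac{m^{r+1}}{T^r}.$$

**Theorem 4.** *Under Assumption 3 there is $c>0$, depending only on the chain, such that for every $m\ge1$, every kernel and every $x>0$,*
$$\mathbb P(|\Pi-\mathbb E\Pi|\ge x)\le2\exp\Big(-\frac{cTx^2}{m\log2m}\Big).$$
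*Here $S$ may have any law with $\mathbb P(t\in S)\le m/T$ for all $t$.*

**Theorem 5.** *There is a single countable-state chain, satisfying Assumptions 1 and 3, for which (a) and (b) hold.*

*(a) For $s\in(0,1]$ and $T\ge Cm\log(2m/s)$, some kernel has $\sigma^2\le s$ and*
$$\operatorname{Var}\Pi\ge c\,\frac mT\,s\log\frac{2m}s.$$

*(b) For $\theta\in(0,1)$, $T\ge T_0(\theta)$ and any $m$, some kernel has*
$$\mathbb E\Pi\le\theta\min\Big(1,\frac{m\log T}T\Big),\qquad\mathbb P\big(\Pi\ge1-T^{-m/T}\big)\ge\frac\theta9.$$

*(c) For each $r>0$ there is a stationary process satisfying Assumption 2 such that, for $m\ge8$ and $T\ge T_0(r)$, some kernel has*
$$\mathbb P(\Pi-\mathbb E\Pi\ge1/2)\ge c(r)\min(1,m^{r+1}/T^r).$$

*All these kernels are symmetric, take values in $\{0,1\}$ and ignore the time indices.*

1. *Remark 1 (Optimality).* Part (a) shows that (1) and Theorem 4 are optimal up to constants. Part (c) does the same for Theorem 3.

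   The term $x\log T$ in (2) is also needed, along every sequence with $u=(m/T)\log T\le1$. In (b), take $\theta\le1/4$ and $x=u/4$. Then $\mathbb P(\Pi-\mathbb E\Pi\ge x)\ge\theta/9$, while $\sigma^2\log(2m/\sigma^2)\le8\theta x\log T$ for large $T$. Replacing $x\log T$ by $o(x\log T)$ would give $\theta/9\le2e^{-c'/\theta}$, which is false for small $\theta$.

2. *Remark 2 (Thresholds).* Fix $\tau$ large enough to admit the chain of Theorem 5. Then $\Pi-\mathbb E\Pi\to0$ in probability, for all processes satisfying Assumption 1 and all kernels, if and only if $m=o(T/\log T)$. This follows from (2) and (b). Likewise, the condition under Assumption 2 is $m=o(T^{r/(r+1)})$. For half-sampling, (b) shows that the trivial bound $\mathbb P(\Pi\ge\phi)\le\theta/\phi$ has the right order. The $\theta^2$ bound for independent data is then lost.

3. *Remark 3 (Weaker mixing does not suffice).* Geometric $\rho$-mixing, and hence geometric $\alpha$-mixing, gives no such bound even for $m=2$. Consider the stationary chain on $\{\pm1\}^{\mathbb N}$ that at each step redraws all coordinates with probability $1/T$, and otherwise redraws each independently with probability $1/2$. Its maximal correlation at lag $g$ is at most $2^{-g}$. Let $f(z,z')$ indicate that $\limsup_n n^{-1}\sum_{i\le n}z_iz_i'>0$. Almost surely, $f=1$ exactly when no complete redraw separates the two times. So $\Pi=1$ with probability at least $1/e$, while $\Pi\le3/4$ with probability bounded away from zero.

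### 4.1 Theory in Practice

Summing (3) over predictors gives, under Assumption 1,
$$\mathbb E|\hat S\cap L_\theta|\le p\,(e\theta/\phi)^{\phi N_\theta}.$$
Any fixed power of $\theta$ is thus available with $m$ of order $T/(\tau\log(T/\theta))$. No unimodality assumption is used.

In practice $\Pi(k)$ is estimated from $B$ independent subsamples, giving a selected set $\hat S_B$. Let $\theta+2x\le\phi\le\theta'-2x$, and let $\delta(x)$ be the tail bound from Theorem 2, 3 or 4, maximized over $\sigma^2$. Hoeffding's inequality, applied given the data, yields
$$\mathbb E|\hat S_B\cap L_\theta|+\mathbb E|H_{\theta'}\setminus\hat S_B|\le p\,\big(\delta(x)+e^{-2Bx^2}\big).$$

The block method of Bijral (2019) gives each fit a quarter of the data. By Remark 2, ordinary subsampling must use less if it is to have a guarantee for every base procedure. Our constants are far too conservative for numerical tuning, and we report no experiments.

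## 5 Conclusion

Ordinary subsampling keeps its error control on $\beta$-mixing time series, stationary or not, up to a sharp limit on the subsample size. Under geometric mixing the cost of dependence is one logarithm, and this cost cannot be avoided. Theorem 1 concerns only the sampling design, so it may also be useful for unbounded or vector-valued kernels. Sharp constants remain open.

## 6 Appendix

### 6.1 Proof of Theorem 1

We break a Bernoulli set into clusters and place each cluster in a frame that has room for many separated copies of it. We then hide the true frames among decoys, so that all positions in all frames become equally likely.

**Step 0: regular gaps.** Replace $g_h$ by $\lceil\max_i g_i\min(1,4^{h-i})\rceil$. No gap decreases. The width grows by a factor of at most 5, since $\sum_h2^{-h}\min(1,4^{h-i})\le3\cdot2^{-i}$ and rounding adds at most $d\le2G$. So we may assume
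$$g_h\le g_{h+1}\le4g_h,\qquad\varepsilon G\le1/4000.$$
Write $g=g_H\le G$ and $w=2G/d$.

**Step 1: separated copies of a pattern.** Let $W_0=0$ and $W_h=2W_{h-1}+2g_h$, so that $W_h\le2^hw$. Put $y(\omega)=\sum_h\omega_h(W_h-W_{h-1})$. If $h(\omega,\omega')=h$, then
$$2g_h\le|y(\omega)-y(\omega')|\le W_h.\tag{4}$$
Let $h_0$ be the largest $h\le H$ with $W_h\le2g$. Then $2^{h_0}\ge g/w$. This follows from $2g<W_{h_0+1}$ if $h_0<H$, and from $2g\le W_H$ otherwise.

A *pattern* is a finite set $\pi\subset\mathbb Z$ with minimum 0 whose consecutive spacings are at most $5g$. Call $h\le h_0$ *bad* for $\pi$ if two points of $\pi$ are at a distance $\Delta$ with $g_h<\Delta<W_h+g_h$. Let $b(\pi)$ be the number of bad heights, and set
$$K_\pi=\{\omega:\ \omega_h=0\text{ whenever $h>h_0$ or $h$ is bad}\}.$$
Then $|K_\pi|=2^{h_0-b(\pi)}$, and $0\le y\le2g$ on $K_\pi$. Distinct words of $K_\pi$ split at a height that is not bad. So (4) gives
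$$\operatorname{dist}\big(y(\omega)+\pi,\ y(\omega')+\pi\big)\ge g_{h(\omega,\omega')}\qquad(\omega\ne\omega'\text{ in }K_\pi).\tag{5}$$

**Step 2: counting bad heights.** We claim that
$$\sum_{|\pi|=n}2^{b(\pi)}\le(60G)^{n-1}.\tag{6}$$
Rank the $n-1$ spacings of $\pi$ in increasing order, breaking ties by position. Let $s_j$ be the sum of the first $j$, with $s_0=0$.

Let $\Delta>0$ be a distance between points of $\pi$, and let $i$ be the highest rank among the spacings that make it up. Then $\Delta\le s_i$. Take the least $j\le i$ with $\Delta\le s_j$. The distance $\Delta$ exceeds $s_{j-1}$ and is at least the $j$th spacing, so $s_j<2\Delta$. Since $g_h\le W_h/2$, every bad height belongs to $J(s_j)$ for some $j$, where
$$J(s)=\{h\le h_0:\ g_h<s<3W_h\}.$$
With $\psi(s)=2^{|J(s)|}$ we obtain $2^{b(\pi)}\le\prod_j\psi(s_j)$. Also $\psi(s)=1$ for $s>6g$.

Set $g_{H+1}=6g$. Suppose $g_h<s\le g_{h+1}$ and $J(s)\ne\emptyset$. The largest element of $J(s)$ is at most $h$. The smallest, $h'$, satisfies $2^{h'}>s/(3w)$. Hence $\psi(s)\le6w2^h/s$. As $\sum_{g_h<s\le g_{h+1}}1/s\le\log6<2$,
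$$\Psi:=\sum_{s=1}^{6g}\psi(s)\le6g+12w\sum_{h=1}^H2^h\le54G.$$

Now consider patterns for which exactly $l$ of $s_1,\dots,s_{n-1}$ are at most $6g$. Such a pattern is determined by the positions and order of its $l$ lowest spacings, the values $s_1<\dots<s_l$, and the other $n-1-l$ spacings. These patterns contribute at most
$$\binom{n-1}{l}\,l!\cdot\frac{\Psi^l}{l!}\,(5g)^{n-1-l}.$$
Summing over $l$ gives $(\Psi+5g)^{n-1}$, which proves (6).

**Step 3: frames.** A *frame* is a pair $\gamma=(\pi,u)$, where $\pi\subset[0,T]$ is a pattern and $u\in[1-2g,T]$ is an integer. For $\omega\in K_\pi$, its *copy* with label $\omega$ is $u+y(\omega)+\pi$. All copies lie in the *span* $[u,u+\max\pi+2g]$. Two frames are *compatible* if their spans are at distance at least $g$. In particular, no frame is compatible with itself.

Let $z=\varepsilon/(1-\varepsilon)\le2\varepsilon$ and $\kappa=60ezG\le1/12$. Give $\gamma$ the weight
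$$v(\gamma)=d\,(ez)^{|\pi|}/|K_\pi|.$$
By (6) and $d2^{-h_0}\le2G/g$, the frames with a given $u$ and with $n'$ points have total weight at most $\kappa^{n'}/g$.

Fix a frame $\gamma$ with $n$ points. A pattern with $n'$ points is incompatible with it for at most $5g(n+n')$ values of $u$. So the frames incompatible with $\gamma$ have total weight at most
$$\sum_{n'\ge1}5(n+n')\kappa^{n'}\le\frac{10n\kappa}{(1-\kappa)^2}\le n.$$

For a compatible family $\Gamma$, define $\Xi(\Gamma)=\sum_D\prod_{\gamma'\in D}v(\gamma')$. The sum is over sets $D$ of frames, disjoint from $\Gamma$, such that $\Gamma\cup D$ is compatible. Suppose $\gamma$ is compatible with all of $\Gamma$. Splitting each $D$ into the frames compatible with $\gamma$ and the rest gives
$$\Xi(\Gamma)\le\Xi(\Gamma\cup\{\gamma\})\prod_{\gamma'\text{ incompatible with }\gamma}(1+v(\gamma'))\le e^{n}\,\Xi(\Gamma\cup\{\gamma\}).\tag{7}$$

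**Step 4: decoys.** Draw a Bernoulli$(\varepsilon)$ set $S$ and cut it into *clusters* at all spacings larger than $5g$. For each cluster, with pattern $\pi$, choose a label uniformly and independently from $K_\pi$. Take the frame whose copy with that label is the cluster. Each span extends at most $2g$ beyond its cluster on either side, so these frames form a compatible family $\Gamma$.

Next add a set $D$ of decoys, chosen with probability $\prod_{\gamma\in D}v(\gamma)/\Xi(\Gamma)$, and let $\Gamma^+=\Gamma\cup D$. The *state* of a frame in $\Gamma$ is its label. The state of a decoy is $*$. Every possible configuration of frames and states has probability
$$(1-\varepsilon)^T\prod_{(\pi,u)\in\Gamma}\frac{z^{|\pi|}}{|K_\pi|}\ \cdot\ \frac{\prod_{\gamma\in D}v(\gamma)}{\Xi(\Gamma)}.$$
Changing the state of one frame $\gamma$ from $\omega$ to $*$ deletes one cluster, so it gives another possible configuration. By (7), the old probability divided by the new one is at most
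$$\frac{z^{|\pi|}e^{|\pi|}}{|K_\pi|\,v(\gamma)}=\frac1d.$$
Thus, given $\Gamma^+$ and all other states, $\gamma$ has any specified state $\omega\ne*$ with probability at most $1/d$.

**Step 5: uniform labels.** Order $\Gamma^+$ from left to right. Let $q_\gamma(\omega)$ be the probability that $\gamma$ has state $\omega$, given $\Gamma^+$ and the earlier states. By Step 4 and averaging, $q_\gamma(\omega)\le1/d$ for all $\omega\in\{0,1\}^H$.

If $\gamma\in\Gamma$, let $\ell_\gamma$ be its state. If $\gamma$ is a decoy, use fresh randomness to draw $\ell_\gamma=\omega$ with probability proportional to $1/d-q_\gamma(\omega)$. Then $\ell_\gamma$ is uniform on $\{0,1\}^H$ given $\Gamma^+$ and the earlier states and labels. So the labels are independent and uniform given $\Gamma^+$. Moreover,
$$S\subset R(\Gamma^+,\ell):=\bigcup_{\gamma=(\pi,u)\in\Gamma^+:\ \ell_\gamma\in K_\pi}\big(u+y(\ell_\gamma)+\pi\big).$$

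Let $\ell\oplus\omega$ add $\omega$ to every label, coordinatewise modulo 2. Then $(\Gamma^+,\ell\oplus\omega)$ has the same law as $(\Gamma^+,\ell)$. Draw $S_\omega$ from the conditional law of $S$ given $(\Gamma^+,\ell)$, evaluated at $(\Gamma^+,\ell\oplus\omega)$. Each $S_\omega$ is a Bernoulli$(\varepsilon)$ set contained in $R(\Gamma^+,\ell\oplus\omega)$.

Finally, take $t\in S_\omega$ and $t'\in S_{\omega'}$ with $\omega\ne\omega'$. If they come from different frames, then $|t-t'|\ge g$. If they come from the same frame, (5) applies, because $h(\ell_\gamma\oplus\omega,\ell_\gamma\oplus\omega')=h(\omega,\omega')$. The family is separated. ∎

### 6.2 Proof of Theorem 2

We apply Theorem 1 with $\varepsilon=2m/T$, independently of the data. Replace each $S_\omega$ by a uniform $m$-subset of itself, or by $\emptyset$ if it has fewer than $m$ points. The family remains separated. By Chebyshev's inequality, each set is nonempty with probability $q\ge1-2m/(m+1)^2\ge1/2$, and it is then uniform. So for every set function $\Phi$ with $\Phi(\emptyset)=0$,
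$$\mathbb E\sum_\omega\Phi(S_\omega)=dq\,\mathbb E_S\Phi(S).\tag{8}$$

**Lemma 6.** *Let $A_1,\dots,A_n\subset[T]$ be at pairwise distance at least $g$. The joint law of $Z_{A_1},\dots,Z_{A_n}$ is within $2\min(|\bigcup_iA_i|,\,T/g)\,\beta(g)$ of the product of its marginals, in total variation.*

*Proof.* List the union in increasing order and cut it into maximal runs that belong to a single $A_i$. If there are $J$ runs, then $J-1\le\min(|\bigcup A_i|,T/g)$. Splitting off one run at a time shows that the joint law is within $(J-1)\beta(g)$ of the product over runs. Applying this to each $A_i$ separately gives the same bound for the product of the marginals. ∎

**Lemma 7.** *Let Assumption 1 hold, and let $b>0$ and $s\in(0,1]$. Put*
$$X_b=b\Pi-\mathbb E_S\log\mathbb Ee^{bf_S},\qquad\Lambda=\log(2m/s)+b\log(T/m).$$
*Then $\mathbb Ee^{NX_b}\le e^{Nb^2s/2}$ whenever $0<N\le c_0T/(88m\tau\Lambda)$.*

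*Proof.* Let $F_S=e^{bf_S}/\mathbb Ee^{bf_S}$ and $F_\emptyset=1$, so that $X_b=\mathbb E_S\log F_S$. Put $d_0=c_0T/(22m\tau\Lambda)$. If $d_0<2$, then $N\le1$ and Jensen's inequality gives $\mathbb Ee^{NX_b}\le1$.

Otherwise take $d=2^H\in(d_0/2,d_0]$ and
$$g_h=\big\lceil\tau\,(b2^h+3h+\log(m/s))\big\rceil.$$
Since $H\le\log_2(T/m)$, the width satisfies $G\le d\tau(bH+7+\log(m/s))\le11d\tau\Lambda$. Hence $\varepsilon G\le c_0$ and Theorem 1 applies.

Fix the sets $S_\omega$. A *node* of height $h$ is a class of $2^h$ words that agree above $h$. Let $U$ and $V$ be the products of the $F_{S_\omega}$ over its two children. Each is at most $e^{b2^{h-1}}$, and its logarithm ranges over an interval of length at most $b2^{h-1}$. So each has oscillation at most $b2^{h-1}e^{b2^{h-1}}$. They depend on sets at distance at least $g_h$, with at most $2^hm$ points in total. Lemma 6 gives
$$\operatorname{Cov}(U,V)\le b^24^{h-1}e^{b2^h}\cdot2^{h+1}m\,\beta(g_h)\le b^2s\,(8/e^3)^h=:e_h.$$

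Let $M_0=1$ and $M_h=M_{h-1}^2+e_h$. By induction, the product over any node of height $h$ has mean at most $M_h$. Since $\log M_h\le2\log M_{h-1}+e_h$,
$$\log M_H\le db^2s\sum_{h\ge1}(4/e^3)^h\le db^2s/4.$$
By (8) and Jensen's inequality, applied given the data,
$$\mathbb Ee^{dqX_b}\le\mathbb E\prod_\omega F_{S_\omega}\le e^{dqb^2s/2}.$$
As $N\le d_0/4\le dq$, one more use of Jensen's inequality proves the lemma. ∎

For $b\le1$, the inequality $e^u\le1+u+u^2$ on $u\le1$ gives
$$X_b\ge b(\Pi-\mathbb E\Pi)-b^2\sigma^2.\tag{9}$$
We may assume $\sigma^2>0$, since otherwise $\Pi$ is constant.

*Proof of (1).* Take $s=\sigma^2$ and fix $N<c_0T/(88m\tau\log(2m/\sigma^2))$. For all small $b$, Lemma 7 and (9) give $\mathbb Ee^{Nb(\Pi-\mathbb E\Pi)}\le e^{3Nb^2\sigma^2/2}$. Letting $b\to0$ yields $\operatorname{Var}\Pi\le3\sigma^2/N$.

*Proof of (2).* For $x<1/T$ the bound is trivial once $c$ is small. Otherwise take $s=\max(\sigma^2,1/T)$, $b=x/(3s+x)$ and the largest $N$ allowed in Lemma 7. By (9) and Markov's inequality,
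$$\mathbb P(\Pi-\mathbb E\Pi\ge x)\le e^{-N(bx-3b^2s/2)}\le e^{-Nbx/2},$$
where
$$Nbx=\frac{c_0T}{88m\tau}\cdot\frac{x^2}{3s\log(2m/s)+x\log(2T/s)}.$$
We have $\log(2T/s)\le3\log T$. If $s\ne\sigma^2$, then $s\le x$, so $s\log(2m/s)\le3x\log T$. This proves the upper tail. For the lower tail use $1-f_S$.

*Proof of (3).* Take $b=\log(\phi/\theta)$ and $s=\theta^2$. Then $\mathbb E_S\log\mathbb Ee^{bf_S}\le\theta(e^b-1)=\phi-\theta$ and $b^2s/2\le\theta$. For small $c$, Lemma 7 allows $N=N_\theta$. Markov's inequality gives $\mathbb P(\Pi\ge\phi)\le e^{-N_\theta(b\phi-\phi)}$, which is (3). ∎

### 6.3 Proof of Theorem 3

Constants here depend on $r$ and $x$, and we may assume $x\le1$. Put $\eta=c_\beta m^{r+1}/T^r$. We may also assume that $\eta$ is small. Note that $\varepsilon=2m/T\le2\eta^{1/r}$.

Choose powers of two $K\in(8/x,16/x]$ and $n\in[\eta^{-1/(2r+2)},2\eta^{-1/(2r+2)})$, and let $d=Kn$. Use the gap $g_-=\lfloor c_0/(2\varepsilon Kn)\rfloor$ at heights up to $\log_2n$, and $g_+=\lfloor c_0/(2\varepsilon K)\rfloor$ above. For small $\eta$ both are at least 1, and $G\le dg_-+Kg_+\le c_0/\varepsilon$. So (8) applies. Moreover,
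$$T\beta(g_+)/g_+\le C\eta,\qquad T\beta(g_-)/g_-\le C\eta n^{r+1}\le C\eta^{1/2}.$$

Let $\bar f_S=f_S-\mathbb Ef_S$ and $\bar f_\emptyset=0$. Let $A\le1$ be the average of the $d$ variables $\bar f_{S_\omega}$. By (8), $\mathbb E[A\mid Z]=q(\Pi-\mathbb E\Pi)$. On the event $\Pi-\mathbb E\Pi\ge x$ we therefore have $\mathbb P(A\ge x/4\mid Z)\ge x/4$. It suffices to show $\mathbb P(A\ge x/4)\le C\eta$ for fixed sets $S_\omega$.

The words form $K$ nodes of size $n$. By Lemma 6 and Hoeffding's inequality, the average over a given node is at least $x/8$ with probability at most
$$e^{-nx^2/32}+C\eta^{1/2}\le C\eta^{1/2}.$$
If $A\ge x/4$, at least two nodes have such an average, because $1/K<x/8$. By Lemma 6 with gap $g_+$, a given pair does so with probability at most $(C\eta^{1/2})^2+C\eta$. Summing over pairs proves the upper tail. For the lower tail use $1-f_S$. ∎

### 6.4 Proof of Theorem 4

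Constants here depend on the chain. Let $P$ be its transition kernel and $\mu$ its invariant law. We use the following standard facts (Dedecker and Gouëzel, 2015, Definition 1, Lemma 6 and its proof). There are a set $\mathcal C$ and constants $A\ge1$ and $\rho<1$ such that $\mathrm{TV}(P^j(z,\cdot),\mu)\le A\rho^j$ for all $z\in\mathcal C$. Also, starting from $\mu$ or from any point of $\mathcal C$, the time of the next visit to $\mathcal C$ exceeds $j$ with probability at most $A\rho^j$.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the visits of the chain $(Z_t)_{t\ge1}$ to $\mathcal C$. Let $\mathcal G_i$ be the history up to $t_i$, with $\mathcal G_0$ trivial. For $0<b\le1$ define
$$\xi_i^S=\frac{\mathbb E[e^{bf_S}\mid\mathcal G_{i+1}]}{\mathbb E[e^{bf_S}\mid\mathcal G_i]}-1.$$
These are martingale differences, and $X_b=\sum_{i<T}\mathbb E_S\log(1+\xi_i^S)$.

Write $l=t_{i+1}-t_i$, and let $t_i+j$ be the first point of $S$ after $t_i$. If there is none, then $\xi_i^S=0$. If $l<j$, both conditional expectations integrate the same function of $Z_{t_i+j}$, with values in $[1,e^b]$, against laws within $A\rho^{j-l}$ of $\mu$. In all cases,
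$$|\xi_i^S|\le2b\min(1,2A\rho^{j-l}).$$
Fix an integer $a$, let $N=T/(ma)$, and set
$$U_i=N\,\mathbb E_S\big[1_{j\le a}\log(1+\xi_i^S)\big],\qquad V_i=N\,\mathbb E_S\big[1_{j>a}\,\xi_i^S\big].$$
Then $NX_b\le\sum_i(U_i+V_i)$.

The sets $S$ with $j\le a$ are determined by $\mathcal G_i$ and have total probability at most $1/N$. Jensen's inequality gives $e^{U_i}\le1+N\mathbb E_S[1_{j\le a}\xi_i^S]$. Hence $\mathbb E[e^{U_i}\mid\mathcal G_i]\le1$.

Each value of $j$ has probability at most $m/T$. Summing over $j>a$ gives $|V_i|\le(Cb/a)\min(l,\rho^{a-l})$. Treating $l\le a/2$ and $l>a/2$ separately, we find for all $a$ above a constant that
$$\mathbb E[e^{V_i}\mid\mathcal G_i]\le1+\mathbb E[V_i^2e^{|V_i|}\mid\mathcal G_i]\le1+Cb^2\rho^{a/4}.$$

Choose $a=\lceil C'\log2m\rceil$, with $C'$ so large that this holds and $CT\rho^{a/4}\le N$. By Cauchy–Schwarz, $\mathbb Ee^{NX_b/2}\le e^{Nb^2/2}$. Hoeffding's lemma gives $X_b\ge b(\Pi-\mathbb E\Pi)-b^2/8$. For $x\le1$, taking $b=x/3$ yields $\mathbb P(\Pi-\mathbb E\Pi\ge x)\le e^{-Nx^2/10}$. For the lower tail use $1-f_S$. ∎

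### 6.5 Proof of Theorem 5

For each $L\ge1$ and $u\in\mathbb Z$ independently, start an *episode* on $[u,u+L-1]$ with probability $\nu_L\le1/2$, where $\sum_LL\nu_L<\infty$. Let $Z_t$ be the finite set of pairs $(L,t-u)$ of the episodes that cover $t$. This is a stationary, irreducible, aperiodic chain on a countable space.

Deleting the episodes that cover both $t$ and $t+g$ makes $Z_{\le t}$ and $Z_{\ge t+g}$ independent. Hence $\beta(g)\le3\sum_{L>g}L\nu_L$. We use two choices of rates.

- With $\nu_L=2^{-L}$, Assumption 1 holds. So does Assumption 3, since the law after $j$ steps is within $\sum_{L>j}L\nu_L$ of stationarity once the initial episodes have ended.
- With $\nu_L=L^{-r-1}$ for $L\in\{2,4,8,\dots\}$ and $\nu_L=0$ otherwise, Assumption 2 holds.

Fix $L\le T/2$ and write $\nu=\nu_L$. Let $f_S$ indicate that $S$ meets an episode of length $L$. A union bound gives
$$\sigma^2\le\mathbb E\Pi\le\nu\min(mL,2T).\tag{10}$$
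At least $T/2$ intervals of length $L$ lie in $[T]$, and $S$ meets each with probability at least $1-e^{-mL/T}$. Therefore
$$\mathbb P\big(\Pi\ge1-e^{-mL/T}\big)\ge1-e^{-T\nu/2}.\tag{11}$$

Suppose also that $mL\le\min(T,1/\nu)$. Switching on the episode on one of these intervals raises the conditional mean of $\Pi$ by at least $(1-e^{-mL/T})(1-\nu)^{mL}\ge mL/(8T)$. Projecting $\Pi$ on the independent episode indicators gives
$$\operatorname{Var}\Pi\ge\frac T2\,\nu(1-\nu)\Big(\frac{mL}{8T}\Big)^2\ge\frac{\nu m^2L^2}{256\,T}.\tag{12}$$

(a) Use the first chain, and let $L\ge1$ be the least integer with $mL2^{-L}\le s$. Then $mL\nu\ge s/2$, and $L$ is of order $\log(2m/s)$. Apply (10) and (12).

(b) Use the first chain with $L=\lceil\log_2(2T/\theta)\rceil$. Then $\theta/4\le T\nu\le\theta/2$, and $\log T\le L\le2\log T$ for large $T$. Apply (10) and (11), noting that $1-e^{-\theta/8}\ge\theta/9$.

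(c) Use the second chain. Let $L$ be the least power of two with $L\ge2T/m$ and $L^{r+1}\ge8T$. For $m\ge8$ and large $T$ we have $L\le T/2$. By (10), $\mathbb E\Pi\le1/4$. Also $1-e^{-mL/T}>3/4$ and $T\nu\ge c(r)\min(1,m^{r+1}/T^r)$. Apply (11). ∎
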